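\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}

\title[Free cumulants and two-point laws]{Decomposition of free cumulants\\ into two-point laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the R-transform of every probability measure on $[0,1]$ is an average of R-transforms of projections, and that the averaging measure is unique. Equivalently, its free cumulants are the Legendre coefficients of a nonincreasing function with values in $[0,1]$. This determines the exact range of every finite linear combination of free cumulants over the laws on a given compact interval. For an arbitrary probability measure on the real line, we prove that the Voiculescu transform is, on an explicit domain, an average of the transforms of two-point laws. This is a formula of L\'evy--Khintchine type which requires neither infinite divisibility nor moments. The proofs use a maximum principle and a second order differential equation satisfied by all free cumulants. We also put the Motzkin path decomposition of multivariate free cumulants in operator form and deduce that the best bound for the $n$th free cumulant of contractions is $2^{n-2}$ for $n\geq 2$.
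\end{abstract}
\maketitle

\section{Introduction}

Free cumulants $(r_n)_{n\geq 1}$ are the coordinates in which free additive convolution becomes addition \cite{NS,V1}. They are polynomials in the moments, and the positivity of the underlying distribution is hard to see in them. Boolean cumulants $(\beta_n)_{n\geq1}$ behave much better in this respect, since $(\beta_{n+2})_{n\geq0}$ is the moment sequence of a positive measure \cite{SW}. The two families are connected by the formula of Lehner \cite{Leh} and of Belinschi and Nica \cite{BN},
\[
r_n=\sum_{\pi\in {\rm NC}_{\rm irr}(n)}(-1)^{|\pi|-1}\beta_\pi ,
\]
in which the sum runs over irreducible noncrossing partitions. Building on \cite{L1}, Lenczewski \cite{L2} grouped its terms according to Motzkin paths and obtained a decomposition $r_n=\sum_w k_w$ into Motzkin cumulants. That decomposition has signs. We ask whether free cumulants also have a \emph{positive} decomposition into elementary pieces, with the same weights in all orders.

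Such a decomposition is known for freely infinitely divisible laws. It is the free L\'evy--Khintchine formula of Voiculescu \cite{V1}, Maassen \cite{Ma}, and Bercovici and Voiculescu \cite{BV}, whose elementary pieces are free Poisson and semicircular laws. Hotta, M\l otkowski, Sakuma and Ueda \cite{HMSU} extended the class by allowing signed L\'evy measures. Any such formula continues the Voiculescu transform to the whole upper half-plane, so it already fails for a nontrivial projection. For general bounded variables, the standard substitutes are estimates of the form $|r_n|\leq (C\|a\|)^n$ and bounds for the radius of convergence of the R-transform; see \cite{BG,Ka,KS,NS}.

We prove that a positive decomposition always exists if the elementary pieces are taken to be two-point laws. Let $b_p=(1-p)\delta_0+p\delta_1$ be the law of a projection of trace $p$. For every probability measure $\mu$ on $[0,1]$ there is a unique probability measure $\nu$ on $[0,1]$ such that
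\begin{equation}\label{main}
r_n(\mu)=\int_0^1 r_n(b_p)\,d\nu(p)\qquad\text{for all } n\geq 1
\end{equation}
(Theorem \ref{bounded}). Here it is the cumulants that are averaged, not the measures. In terms of the Legendre polynomials $P_n$, formula \eqref{main} says that
\[
f_\mu(t)=\sum_{n\geq 1}(2n-1)\,r_n(\mu)\,P_{n-1}(1-2t)
\]
is a nonincreasing function on $[0,1]$ with values in $[0,1]$.

Every linear extremal problem for the free cumulants of laws on a compact interval is thereby reduced to a problem in one real variable. In particular, we find the sharp bound for $|r_n|$ in every order, with all extremal laws (Theorem \ref{sharp}). For a law on $[-1,1]$ and even order it reads
\[
|r_{2k}(\mu)|\leq \frac1k\binom{2k-2}{k-1}.
\]
For centered laws this has the form of the inequality proposed by Springer \cite{Spr} for inverses of univalent functions, but we need neither centering nor the theory of univalent functions. Another consequence is that any sum of $M$ free positive contractions can be approximated by a sum of $M$ free projections, with an error in the cumulants that does not depend on $M$ (Theorem \ref{rounding}).

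The phenomenon is not restricted to bounded variables. For an arbitrary probability measure $\mu$ on $\R$, the Voiculescu transform can be written as
\[
\phi_\mu(w)=\int_\R\phi_{\mu_t}(w)\,d\rho(t),
\]
where $\rho$ is a probability measure and the $\mu_t$ are the two-point laws whose Cauchy transform agrees with that of $\mu$ at one point $iy$, with $y$ large enough (Theorem \ref{general}; Dirac measures are a trivial exception). The formula holds on an explicit domain bounded by a hyperbola. If $\mu$ has finite variance, one can use instead the two-point laws with the same mean and variance (Corollary \ref{variance}). There is also a version for the S-transform of laws on a compact subinterval of $(0,\infty)$ (Theorem \ref{mult}). All these representations concern one real variable, and we prove uniqueness only for \eqref{main}.

The proofs come from one identity. If $\mu=\sum_i m_i\delta_{x_i}$ and $x_k$ is any of its atoms, then every free cumulant of $\mu$ is annihilated by the operator
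\[
\frac{1}{m_k}\frac{\partial^2}{\partial x_k^2}
+\sum_{i\neq k}\frac{m_i}{(x_i-x_k)^2}
\Big(\frac{\partial}{\partial m_i}-\frac{\partial}{\partial m_k}\Big)^2 .
\]
Its coefficients are positive, so a maximum principle removes all atoms from the interior of the interval. The operator resembles those satisfied by martingale observables of stochastic Loewner evolutions, but none of that theory is used.

The material is arranged as follows. Section 2 fixes notation and computes the cumulants of projections. Section 3 gives an operator form of the Motzkin path decomposition and the exact norm of the multivariate free cumulants; the later proofs do not depend on it. The differential equation and the maximum principle are in Section 4. They are applied to bounded laws in Section 5 and to arbitrary laws in Section 6. Section 7 deals with additive and multiplicative convolutions.

\section{Cumulants and transforms}

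We begin with the facts that will be used.

\medskip
\noindent{\it Cumulants.}
\begin{enumerate}
\item
Let $(\mathcal A,\varphi)$ be a noncommutative probability space. The free and Boolean cumulants are the multilinear functionals determined by
\[
\varphi(a_1\cdots a_n)=\sum_{\pi\in{\rm NC}(n)}r_\pi[a_1,\ldots,a_n]
=\sum_{\pi\in{\rm Int}(n)}\beta_\pi[a_1,\ldots,a_n],
\]
where the sums run over noncrossing and interval partitions, and $r_\pi$, $\beta_\pi$ are products over the blocks of $\pi$.
\item
Let ${\rm NC}_{\rm irr}(n)$ consist of the noncrossing partitions in which $1$ and $n$ lie in the same block. By \cite{BN,Leh},
\begin{equation}\label{BNL}
r_n(a_1,\ldots,a_n)=\sum_{\pi\in{\rm NC}_{\rm irr}(n)}(-1)^{|\pi|-1}\beta_\pi[a_1,\ldots,a_n].
\end{equation}
The depths of the blocks containing $1,\ldots,n$ form a Motzkin word $w$. The part of \eqref{BNL} belonging to a given $w$ is the scalar-valued Motzkin cumulant $k_w$ of \cite[Theorem 10.4]{L2}.
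\end{enumerate}

\medskip
\noindent{\it Transforms.}
\begin{enumerate}
\item
For a probability measure $\mu$ on $\R$, put $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$ and $F_\mu=1/G_\mu$. If $\mu$ has compact support, the inverse of $G_\mu$ near infinity is $1/\zeta+R_\mu(\zeta)$, where $R_\mu(\zeta)=\sum_{n\geq1}r_n(\mu)\zeta^{n-1}$. The cumulants with $n\geq2$ are invariant under translations of $\mu$ and homogeneous of degree $n$ under dilations.
\item
For any $\mu$, the function $F_\mu(z)-z$ has nonnegative imaginary part on the upper half-plane $\C^+$, and $F_\mu(z)/z\to1$ as $z\to\infty$ nontangentially. The function $F_\mu$ is univalent in a truncated cone around the imaginary axis, and its inverse there is $w+\phi_\mu(w)$. This defines the Voiculescu transform $\phi_\mu$; see \cite{BV}.
\item
If $\mu$ has mean $m$ and variance $\sigma^2<\infty$, then
\begin{equation}\label{asym}
F_\mu(z)=z-m-(\sigma^2+o(1))/z
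\end{equation}
as $z\to\infty$ nontangentially \cite{Ma}.
\end{enumerate}

The cumulants of a projection are well known. We write $Q_n(p)=r_n(b_p)$.

\begin{Lemma}\label{bern}
For $p\in[0,1]$ and $|\zeta|<1$,
\[
R_{b_p}(\zeta)=\frac{\zeta-1+\sqrt{(1-\zeta)^2+4p\zeta}}{2\zeta},
\qquad
Q_n(p)=\int_0^pP_{n-1}(1-2t)\,dt .
\]
In particular, $Q_n$ is a polynomial of degree exactly $n$, and $|Q_n|\leq1$ on $[0,1]$.
\end{Lemma}

\begin{proof}
The first formula comes from solving $G_{b_p}(z)=\zeta$, which is the quadratic equation $\zeta z^2-(\zeta+1)z+1-p=0$. It gives $R_{b_0}=0$ and
\[
\partial_pR_{b_p}(\zeta)=\big(1-2(1-2p)\zeta+\zeta^2\big)^{-1/2}=\sum_{j\geq0}P_j(1-2p)\zeta^j .
\]
The last assertion follows from $|P_j|\leq1$ on $[-1,1]$.
\end{proof}

\begin{Example}\label{low}
The first of these polynomials are
\[
Q_1=p,\qquad Q_2=p(1-p),\qquad Q_3=(1-2p)Q_2,\qquad Q_4=Q_2-5Q_2^2 .
\]
For $p=1/2$, the expansion of $\sqrt{1+\zeta^2}$ gives $Q_{2k}(1/2)=(-1)^{k-1}4^{-k}C_{k-1}$, where $C_{k-1}=\frac1k\binom{2k-2}{k-1}$ is a Catalan number.
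\end{Example}

\section{Motzkin paths and the norm of free cumulants}

The sum of all Motzkin cumulants can be generated by a single operator, which accounts for the cancellations among them. The construction is modelled on the orthogonal replicas of \cite{L1,L2}, with a sign attached to each inner block.

Let $\varphi$ be a state on a unital $C^*$-algebra $\mathcal A$, with GNS space $H$ and cyclic vector $\xi$. Let $\Pi$ be the projection onto $H^\circ=H\ominus\C\xi$, and put
\[
\mathcal F=\bigoplus_{j\geq0}(H^\circ)^{\otimes j},\qquad
\mathcal F_+=\bigoplus_{j\geq1}(H^\circ)^{\otimes j}=H^\circ\otimes\mathcal F .
\]
Define $U_0,U_1:\mathcal F_+\to H\otimes\mathcal F$ by $U_0\eta=\xi\otimes\eta$ and by taking for $U_1$ the inclusion of $H^\circ\otimes\mathcal F$. These are isometries with orthogonal ranges. Set
\[
T(a)=(U_1-U_0)^*(a\otimes1)(U_1+U_0),\qquad a\in\mathcal A .
\]

\begin{Theorem}\label{norm}
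For $n\geq2$ and $a_1,\ldots,a_n\in\mathcal A$,
\begin{equation}\label{real}
r_n(a_1,\ldots,a_n)=\big\langle T(a_2)\cdots T(a_{n-1})\,\Pi a_n\xi,\ \Pi a_1^*\xi\big\rangle .
\end{equation}
Consequently,
\[
|r_n(a_1,\ldots,a_n)|\leq2^{n-2}\|a_1\|\cdots\|a_n\| ,
\]
and equality is attained in $M_2(\C)$ with a vector state and $\|a_i\|=1$.
\end{Theorem}

\begin{proof}
Inserting $1=\Pi+(1-\Pi)$ between the factors of $\langle a_1\cdots a_n\xi,\xi\rangle$ shows that
\[
\beta_n(a_1,\ldots,a_n)=\langle a_1\Pi a_2\Pi\cdots\Pi a_n\xi,\xi\rangle .
\]
For $h\in H^\circ$ and $\eta\in(H^\circ)^{\otimes j}$ we have
\[
T(a)(h\otimes\eta)=\Pi ah\otimes\eta+\Pi a\xi\otimes h\otimes\eta
-\varphi(a)\,h\otimes\eta-\langle ah,\xi\rangle\,\eta ,
\]
where the last term is absent if $j=0$. Expand the right-hand side of \eqref{real} and read the indices from $n$ down to $1$. The index $n$ opens a block. The four terms above correspond, respectively, to continuing the innermost open block, opening a new block, forming a singleton, and closing the innermost open block. The block of $n$ can only be closed by the index $1$, after all the others have been closed. The contributing terms are therefore indexed by ${\rm NC}_{\rm irr}(n)$. Each block gives its Boolean cumulant, and each inner block gives one minus sign. Thus \eqref{real} is the same as \eqref{BNL}.

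Since $\|U_1\pm U_0\|\leq\sqrt2$, we have $\|T(a)\|\leq2\|a\|$, and the inequality follows. For equality, take $\xi=(1,0)$, let $a_1=a_n$ interchange the two coordinates, and let $a_i={\rm diag}(-1,1)$ for $1<i<n$. Then $T(a_i)=2$ for $1<i<n$, and $r_n=2^{n-2}$.
\end{proof}

\begin{Example}\label{paths}
For a projection of trace $p\in(0,1)$ in the algebra it generates, $H^\circ$ is one-dimensional and $T=(1-2p)+\sqrt{p(1-p)}\,(S-S^*)$, where $S$ is the unilateral shift. Hence, for $n\geq2$,
\[
Q_n(p)=\sum_w(-1)^{u(w)}(1-2p)^{l(w)}\big(p(1-p)\big)^{u(w)+1},
\]
where $w$ runs over the Motzkin paths with $n-2$ steps, and $u(w)$, $l(w)$ count the up and level steps. For a general law the steps carry operator weights. Formula \eqref{main} will show that these can be replaced by random scalar weights.
\end{Example}

\section{A maximum principle}

All the transforms under consideration are inverse functions, so we first compute the second variation of an inverse. A dot denotes differentiation in a real parameter $\eps$ at $\eps=0$.

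\begin{Lemma}\label{inverse}
Let $f_\eps$ be holomorphic near a point $z_*$ and depend smoothly on $\eps$. Put $f=f_0$, $h=\dot f$, $g=\ddot f$, and assume that $f'(z_*)\neq0$. Then the local inverse $z_\eps(w)$ of $f_\eps$ satisfies
\[
\dot z=-\frac{h}{f'},\qquad
\ddot z=\frac1{f'}\left(\Big(\frac{h^2}{f'}\Big)'-g\right),
\]
where the right-hand sides are evaluated at $z_0(w)$.
\end{Lemma}

\begin{proof}
Differentiating $f_\eps(z_\eps(w))=w$ gives $f'\dot z+h=0$ and then
\[
f'\ddot z+f''\dot z^2+2h'\dot z+g=0 .
\]
Substitute the first equation into the second.
\end{proof}

The derivative of a Cauchy transform is minus a sum of squares. We can therefore choose several variations for which $\sum h^2$ is divisible by $f'$, and their second variations then cancel.

Let $\mu=\sum_{i=1}^Nm_i\delta_{x_i}$ be a probability measure, with distinct $x_i$ and $m_i>0$, and fix an index $k$. For small $\eps$, let $\mu^k_\eps$ be obtained from $\mu$ by moving the atom $x_k$ to $x_k+\eps/\sqrt{m_k}$. For $i\neq k$, let
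\[
\mu^i_\eps=\mu+\eps\,\frac{\sqrt{m_i}}{x_i-x_k}\,(\delta_{x_i}-\delta_{x_k}).
\]
These are probability measures with $N$ atoms.

\begin{Theorem}\label{pde}
For every $n\geq1$,
\[
\sum_{i=1}^N\frac{d^2}{d\eps^2}\Big|_{\eps=0}r_n(\mu^i_\eps)=0 .
\]
\end{Theorem}

\begin{proof}
Let $h_i$ and $g_i$ be the first and second derivatives of the Cauchy transform along the $i$th curve. Then
\[
h_i(z)=\frac{\sqrt{m_i}}{(z-x_i)(z-x_k)}
\]
for all $i$, including $i=k$. Moreover, $g_k=2(z-x_k)^{-3}$ and $g_i=0$ for $i\neq k$. Since $G_\mu'=-\sum_im_i(z-x_i)^{-2}$, we obtain
\[
\left(\frac{\sum_ih_i^2}{G_\mu'}\right)'
=\left(-\frac1{(z-x_k)^2}\right)'=\sum_ig_i .
\]
Apply Lemma \ref{inverse} at points of large modulus, where $G'_\mu\neq0$. It shows that the second derivatives of $1/\zeta+R_{\mu^i_\eps}(\zeta)$ add up to zero for all small $\zeta\neq0$. The coefficients are extracted by Cauchy's formula.
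\end{proof}

\begin{Example}
For the variance $r_2$, the $k$th curve contributes $2(1-m_k)$, and the $i$th curve contributes $-2m_i$ for $i\neq k$.
\end{Example}

The next statement converts an identity of this type into an integral representation. Its proof combines the usual perturbation argument for the weak maximum principle with convex separation.

\begin{Proposition}\label{maxp}
Let $X$ be a compact metric space, let $E\subset X$ be closed and nonempty, and let $X_N$ be closed subsets of $X$ with dense union. Let $c_1,c_2,\ldots$ be continuous complex functions on $X$. Suppose that through each $x\in X_N\setminus E$ there pass finitely many curves $x^i_\eps\in X_N$, defined for small real $\eps$ and with $x^i_0=x$, along which all $c_n$ are twice differentiable and
\begin{enumerate}
\item $\sum_i\frac{d^2}{d\eps^2}\big|_{0}\,c_n(x^i_\eps)=0$ for every $n$,
\item $\frac{d}{d\eps}\big|_0\,c_1(x^i_\eps)\neq0$ for some $i$.
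\end{enumerate}
Then for every $x\in X$ there is a probability measure $\nu$ on $E$ such that $c_n(x)=\int_Ec_n\,d\nu$ for all $n$.
\end{Proposition}

\begin{proof}
Let $\Lambda=\Rea\sum_{n\leq d}\lambda_nc_n$, with $\lambda_n\in\C$, and let $\eta>0$. The function $\Lambda+\eta|c_1|^2$ attains its maximum over $X_N$ at some point $x$. If $x\notin E$, its second derivatives along the given curves are all nonpositive. By (1) and (2), however, their sum equals
\[
2\eta\sum_i\Big|\frac{d}{d\eps}\Big|_0c_1(x^i_\eps)\Big|^2>0 .
\]
Hence $x\in E$, and $\Lambda\leq\max_E\Lambda+\eta\max_E|c_1|^2$ on $X_N$. Letting $\eta\to0$ and using density, we get $\Lambda\leq\max_E\Lambda$ on $X$.

Now fix $x\in X$. By separation, $(c_1,\ldots,c_d)(x)$ lies in the convex hull of the compact set $(c_1,\ldots,c_d)(E)\subset\C^d$. So some probability measure $\nu_d$ on $E$ represents $c_1(x),\ldots,c_d(x)$. Any weak limit point of $(\nu_d)$ has the required property.
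\end{proof}

\section{Decomposition of free cumulants}

We can now prove the decomposition for bounded laws. Other compact intervals are reduced to $[0,1]$ by an affine map.

\begin{Theorem}\label{bounded}
For every probability measure $\mu$ on $[0,1]$ there is a unique probability measure $\nu$ on $[0,1]$ such that
\begin{equation}\label{Rmix}
R_\mu(\zeta)=\int_0^1\frac{\zeta-1+\sqrt{(1-\zeta)^2+4p\zeta}}{2\zeta}\,d\nu(p),\qquad|\zeta|<1 .
\end{equation}
Equivalently, the nonincreasing function $f_\mu(t)=\nu((t,1])$ satisfies
\begin{equation}\label{Leg}
r_n(\mu)=\int_0^1Q_n\,d\nu=\int_0^1P_{n-1}(1-2t)\,f_\mu(t)\,dt,\qquad n\geq1 .
\end{equation}
\end{Theorem}

\begin{proof}
Let $X$ be the space of probability measures on $[0,1]$ with the weak topology. Let $X_N$ consist of those with at most $N$ points in their support, let $E=\{b_p:0\leq p\leq1\}$, and let $c_n=r_n$. These functions are polynomials in the moments, hence continuous.

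A measure in $X_N\setminus E$ has an atom $x_k\in(0,1)$. The corresponding curves $\mu^i_\eps$ stay in $X_N$ for small $\eps$ of either sign. Condition (1) of Proposition \ref{maxp} is Theorem \ref{pde}. Condition (2) holds because the mean has derivative $\sqrt{m_k}$ along the $k$th curve. We obtain $\nu$ with $r_n(\mu)=\int Q_n\,d\nu$ for all $n$.

Lemma \ref{bern} and Fubini's theorem give the second equality in \eqref{Leg}. Since $|Q_n|\leq1$, the series can be summed under the integral, which gives \eqref{Rmix}. Finally, $1,Q_1,Q_2,\ldots$ is a basis of the space of polynomials, so $\nu$ is unique.
\end{proof}

\begin{Example}
For $\mu=b_p$ we have $\nu=\delta_p$ and $f_\mu=1_{[0,p)}$. For $\mu=\delta_x$ we have $\nu=b_x$, and $f_\mu=x$ on $[0,1)$. For the semicircular law with support $[0,1]$, the only nonzero cumulants are $r_1=1/2$ and $r_2=1/16$, so
\[
f_\mu(t)=\tfrac12+\tfrac3{16}(1-2t)\quad(t<1),\qquad
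d\nu=\tfrac38\,dp+\tfrac5{16}(\delta_0+\delta_1).
\]
\end{Example}

\begin{Remark}
The decomposition holds for the sum over all Motzkin paths, but not path by path. Indeed, $k_{111}=\beta_3=r_3+r_1r_2$, and $\beta_3(b_p)=(Q_2+Q_3)/2$. The $\nu$-average of $k_{111}(b_p)$ is therefore $(r_2+r_3)/2$. This differs from $k_{111}(\mu)$ for any nondegenerate law symmetric about a point other than $1/2$.
\end{Remark}

\begin{Corollary}\label{range}
Let $\mu$ vary over the probability measures on $[0,1]$.
\begin{enumerate}
\item
For real $\lambda_1,\ldots,\lambda_d$, the range of $\sum_n\lambda_nr_n(\mu)$ is exactly the range of the polynomial $\sum_n\lambda_nQ_n$ on $[0,1]$.
\item
We have
\[
\sum_{n\geq1}(2n-1)\,r_n(\mu)^2\leq r_1(\mu),
\]
with equality if and only if $\mu=b_p$ for some $p$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (1) follows from \eqref{Leg}, since the range of the polynomial is an interval. The functions $\sqrt{2n-1}\,P_{n-1}(1-2t)$ form an orthonormal basis of $L^2[0,1]$. The sum in (2) thus equals $\int f_\mu^2$, which is at most $\int f_\mu=r_1(\mu)$. Equality means that $f_\mu$ is almost everywhere an indicator $1_{[0,p)}$. In that case $\mu$ has the cumulants of $b_p$.
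\end{proof}

For a single cumulant, the extremal laws can be identified.

\begin{Theorem}\label{sharp}
Let $\mu$ be a probability measure on an interval of length $D>0$, and let $n\geq2$. Let $1-2p_n$ be the smallest nonnegative zero of $P_{n-1}$. Then
\[
|r_n(\mu)|\leq|Q_n(p_n)|\,D^n .
\]
Equality holds exactly when $\mu$ is carried by the two endpoints, with masses $p_n$ and $1-p_n$ in either order. In particular,
\[
|r_{2k}(\mu)|\leq C_{k-1}\,(D/2)^{2k},\qquad k\geq1 .
\]
\end{Theorem}

\begin{proof}
We may take the interval to be $[0,1]$. Put $q(x)=Q_n(p)$, where $x=1-2p$. Then $q'=-\frac12P_{n-1}$ and $q(\pm1)=0$, and $q$ has the parity of $n$. Integrating the Legendre equation once gives
\[
(1-x^2)q''+n(n-1)q=0 .
\]
Following Sonin's method \cite{Sz}, consider the even polynomial
\[
s(x)=q(x)^2+\frac{(1-x^2)q'(x)^2}{n(n-1)},\qquad
s'(x)=-\frac{2x\,q'(x)^2}{n(n-1)} .
\]
It is strictly decreasing in $|x|$ and equals $q^2$ at the critical points of $q$. Hence $|q|$ is maximal on $[-1,1]$ exactly at the zeros of $P_{n-1}$ nearest to the origin. The inequality now follows from \eqref{Leg}.

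If $n$ is even, the only such zero is $0$. If $n$ is odd, there are two, and $q$ has opposite signs at them. In both cases equality forces $\nu=\delta_{p_n}$ or $\nu=\delta_{1-p_n}$, that is, $\mu=b_{p_n}$ or $\mu=b_{1-p_n}$. The value for even $n$ was computed in Example \ref{low}.
\end{proof}

\begin{Example}
For laws on $[0,1]$, the exact ranges in orders three and four are
\[
|r_3|\leq\frac1{6\sqrt3},\qquad-\frac1{16}\leq r_4\leq\frac1{20}.
\]
For one self-adjoint contraction, the maximum of $|r_{2k}|$ is $C_{k-1}\sim4^{k-1}/\sqrt{\pi k^3}$. For $2k$ different contractions it is $4^{k-1}$, by Theorem \ref{norm}.
\end{Example}

\begin{Remark}
The free cumulants of a Young diagram are those of its transition measure, and they govern the asymptotics of characters of symmetric groups \cite{Bi}. This measure lives on an interval whose length $D$ is the sum of the lengths of the first row and the first column. Two-point transition measures correspond to rectangles. By Theorem \ref{bounded}, the free cumulants of any diagram are averages, with one measure for all orders, of those of the rectangles with real sides $pD$ and $(1-p)D$.
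\end{Remark}

\section{Arbitrary distributions}

We now drop all assumptions on the support and the moments. Instead of the support, we keep fixed one value of the Cauchy transform.

Let $\mu$ be a probability measure on $\R$ which is not a Dirac measure. For $y>0$, define real numbers $\gamma$ and $c$ by
\[
w_0:=F_\mu(iy)=-\gamma+i(1+c)y .
\]
Then $c>0$, and $c\to0$ as $y\to\infty$. The two-point laws taking the same value at $iy$ are the laws $\mu_t$, $t\in\R$, given by
\[
F_t(z):=F_{\mu_t}(z)=z-\gamma+c\,\frac{y^2+tz}{t-z}.
\]
The law $\mu_t$ has mean $\gamma+ct$ and variance $\sigma_t^2=c(y^2+t^2)$. With $W=w+\gamma-(1-c)t$, the equation $F_t(z)=w$ becomes
\[
(z-t)-\frac{\sigma_t^2}{z-t}=W .
\]
If $W$ lies off the segment $[-2i\sigma_t,2i\sigma_t]$, it has exactly one solution with $|z-t|>\sigma_t$. This solution is $w+\phi_{\mu_t}(w)$, where
\begin{equation}\label{phit}
\phi_{\mu_t}(w)=\gamma+ct+\tfrac12\Big(\sqrt{W^2+4\sigma_t^2}-W\Big)
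\end{equation}
and the square root behaves like $W$ at infinity. For $c<1$, all the corresponding segments in the $w$-plane are avoided by the convex domain
\[
\Omega=\left\{w:\ \Ima w>2\sqrt c\,\sqrt{y^2+\Big(\frac{\Rea w+\gamma}{1-c}\Big)^2}\right\},
\]
which contains $w_0$.

\begin{Theorem}\label{general}
Let $\mu$ be a probability measure on $\R$ other than a Dirac measure, and let $y>0$ be such that $c<1$. Then $\phi_\mu$ continues analytically to $\Omega$, and there is a probability measure $\rho$ on $\R$ such that
\[
\phi_\mu(w)=\int_\R\phi_{\mu_t}(w)\,d\rho(t),\qquad w\in\Omega .
\]
\end{Theorem}

\begin{proof}
{\it Step 1: a compact class.}
Let $X$ be the space of positive measures $\tau$ of mass $c$ on the circle $\R\cup\{\infty\}$, with the weak topology. Put
\[
F_\tau(z)=z-\gamma+\int\frac{y^2+tz}{t-z}\,d\tau(t),\qquad z\in\C^+,
\]
where the integrand equals $z$ at $t=\infty$. By the Nevanlinna representation, these are exactly the holomorphic functions $F$ with $\Ima F(z)\geq\Ima z$ and $F(iy)=w_0$. In particular, $F_\mu$ is one of them.

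We have $|F_\tau'(iy)-1|\leq c<1$, so $F_\tau$ has a local inverse sending $w_0$ to $iy$. Let $c_n(\tau)$, $n\geq1$, be its Taylor coefficients at $w_0$. They are continuous in $\tau$, being polynomials in $1/F'_\tau(iy)$ and the derivatives of $F_\tau$ at $iy$. Let $X_N$ consist of the measures with at most $N$ points in their support, and let $E=X_1$.

\smallskip
{\it Step 2: the curves.}
Let $\tau\in X_N\setminus E$. Then
\begin{equation}\label{rat}
F(z)=F_\tau(z)=\alpha z+\beta+\sum_{j=1}^M\frac{s_j}{t_j-z},
\end{equation}
with distinct real $t_j$, with $s_j>0$, and with $\alpha=1+\tau(\{\infty\})$. Define
\[
V(z)=\frac{z^2+y^2}{(t_1-z)(t_2-z)}\quad\text{if }\alpha=1,
\qquad
V(z)=\frac{z^2+y^2}{t_1-z}\quad\text{if }\alpha>1 .
\]
This makes sense because $\tau$ has at least two atoms.

Let the real parameters $\beta,s_j,t_j$ in \eqref{rat} vary slightly, and also $\alpha$ if $\alpha>1$. By partial fractions, the first variations of $F$ fill the space $\mathcal T$ of real rational functions which have poles of order at most two at the $t_j$, have no other finite poles, and are $O(1)$ at infinity if $\alpha=1$ and $O(z)$ if $\alpha>1$. The condition $F(iy)=w_0$ defines a smooth submanifold $\mathcal S$ of the parameter space, since the variations of $\beta$ and $s_1$ move $F(iy)$ in directions independent over $\R$. The points of $\mathcal S$ correspond to elements of $X_N$, and its tangent space at $F$ is
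\[
\mathcal T_0=\{h\in\mathcal T:h(iy)=0\}.
\]

The functions
\[
h_0=\sqrt\alpha\,V,\qquad h_j=\frac{\sqrt{s_j}}{t_j-z}\,V\quad(1\leq j\leq M)
\]
belong to $\mathcal T_0$ and satisfy $\sum_{j=0}^Mh_j^2=F'V^2$. Choose smooth curves in $\mathcal S$ through $F$ with velocities $h_j$, and let $g_j$ be the second derivatives of the rational function along them. We claim that
\begin{equation}\label{defect}
(V^2)'-\sum_{j=0}^Mg_j\in\mathcal T_0 .
\end{equation}
All terms vanish at $iy$ and have the permitted growth at infinity. Only the poles of order three need to be compared. Along any curve, \eqref{rat} gives
\[
\dot F=-\frac{s_l\dot t_l}{(t_l-z)^2}+O\big(|t_l-z|^{-1}\big),\qquad
\ddot F=\frac{2s_l\dot t_l^{\,2}}{(t_l-z)^3}+O\big(|t_l-z|^{-2}\big)
\]
near $t_l$. Write $V=v_l/(t_l-z)+O(1)$, where $v_l$ may be zero. Among the $h_j$, only $h_l$ can have a double pole at $t_l$, and along the $l$th curve $s_l\dot t_l^{\,2}=v_l^2$. The third order term of $\sum_jg_j$ at $t_l$ is therefore $2v_l^2/(t_l-z)^3$. This is also the third order term of $(V^2)'$, which proves \eqref{defect}.

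The second derivative of a curve in $\mathcal S$ can be changed by any element of $\mathcal T_0$ without changing its velocity: add a term of order $\eps^2$ in a chart. After modifying one curve in this way, we have
\[
\sum_jg_j=(V^2)'=\left(\frac{\sum_jh_j^2}{F'}\right)' .
\]
By Lemma \ref{inverse}, condition (1) of Proposition \ref{maxp} holds. Condition (2) holds because $c_1=1/F'(iy)$ and $h_0'(iy)\neq0$. Thus there is a probability measure $\rho$ on $\R\cup\{\infty\}$ such that the Taylor coefficients of the local inverse of $F_\mu$ at $w_0$ are the $\rho$-averages of those for the $F_t$. Here $F_\infty(z)=(1+c)z-\gamma$.

\smallskip
{\it Step 3: continuation.}
Put $H_t(w)=w+\phi_{\mu_t}(w)$ for $t\in\R$, and $H_\infty(w)=(w+\gamma)/(1+c)$. Each $H_t$ maps $\Omega$ into $\C^+$. Also $H_t(w_0)=iy$, since $|iy-t|>\sigma_t$. For real $t$ and $z=H_t(w)$, the Cauchy--Schwarz inequality and $|z-t|>\sigma_t$ give
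\[
|z-w-\gamma|=c\,\frac{|y^2+tz|}{|z-t|}\leq\sqrt c\,\sqrt{y^2+|z|^2}.
\]
Hence
\begin{equation}\label{bound}
|H_t(w)|\leq\frac{|w+\gamma|+y\sqrt c}{1-\sqrt c},\qquad w\in\Omega ,
\end{equation}
and this is also true for $t=\infty$. So $H=\int H_t\,d\rho(t)$ is a holomorphic map from $\Omega$ to $\C^+$. By Step 2, $F_\mu(H(w))=w$ near $w_0$, and therefore on all of $\Omega$.

Let $w\to\infty$ along the line $\Rea w=-\gamma$. By \eqref{bound} and dominated convergence,
\[
\frac{H(w)}{w}\longrightarrow1-\frac{c}{1+c}\,\rho(\{\infty\})>0 .
\]
Thus $H(w)\to\infty$ nontangentially, and $w/H(w)=F_\mu(H(w))/H(w)\to1$. It follows that $\rho(\{\infty\})=0$. It also follows that $H(w)$ eventually lies in the cone where $F_\mu$ is univalent. Hence $H(w)=w+\phi_\mu(w)$ far up this line, which completes the proof.
\end{proof}

\begin{Remark}
For given $y$ and $w_0$, the domain $\Omega$ cannot be enlarged, since each of its boundary points is a branch point of some $\phi_{\mu_t}$. The kernel satisfies
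\begin{equation}\label{kernel}
\phi_{\mu_t}(w)=\gamma+c\,\frac{y^2+tz}{z-t},\qquad z=H_t(w).
\end{equation}
Replacing $z$ by $w$ on the right gives the kernel of the free L\'evy--Khintchine formula of \cite{BV}.
\end{Remark}

For a law with finite variance, $\phi_\mu$ is known to be holomorphic for $\Ima w>2\sigma$ \cite{Ma}. On this half-plane the representation becomes simpler.

\begin{Corollary}\label{variance}
If $\mu$ has mean $m$ and variance $\sigma^2\in(0,\infty)$, there is a probability measure $\rho$ on $\R$ such that
\[
\phi_\mu(w)=m+\frac12\int_\R\Big(\sqrt{(w-x)^2+4\sigma^2}-(w-x)\Big)\,d\rho(x),
\qquad\Ima w>2\sigma .
\]
\end{Corollary}

\begin{proof}
Let $y\to\infty$ in Theorem \ref{general}. By \eqref{asym}, $\gamma\to m$ and $cy^2\to\sigma^2$. So each $w$ with $\Ima w>2\sigma$ eventually belongs to $\Omega$. Put $g(W)=\frac12(\sqrt{W^2+4\sigma^2}-W)$. By \eqref{phit},
\[
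\phi_{\mu_t}(w)-\gamma\longrightarrow g(w+m-t)
\]
locally uniformly in $t$. By \eqref{bound}, $H_t(w)$ is bounded uniformly in $t$ and in large $y$. Hence \eqref{kernel} gives $|\phi_{\mu_t}(w)-\gamma|\leq C_w(|t|^{-1}+c)$ for large $|t|$. Passing to a vague limit point of the representing measures and putting $x=t-m$, we get the stated formula with $\rho(\R)\leq1$.

Now let $w\to\infty$ along the imaginary axis. By \eqref{asym}, $w(\phi_\mu(w)-m)\to\sigma^2$. On the other hand, $wg(w-x)\to\sigma^2$ for each $x$, and
\[
|g(W)|=\frac{2\sigma^2}{|W+\sqrt{W^2+4\sigma^2}|}\leq\frac{2\sigma^2}{\Ima W}.
\]
Dominated convergence shows that $\rho(\R)=1$.
\end{proof}

\section{Convolutions}

The function $f_\mu$ of Theorem \ref{bounded} depends linearly on the free cumulants. Adding free variables therefore amounts to adding monotone functions, and sums of free projections correspond to the functions with integer values.

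\begin{Theorem}\label{rounding}
Let $a_1,\ldots,a_M$ be free self-adjoint variables with $0\leq a_j\leq1$. There are free projections $e_1,\ldots,e_M$, in a suitable probability space, such that
\[
\sum_{n\geq1}(2n-1)\Big(r_n(a_1+\cdots+a_M)-r_n(e_1+\cdots+e_M)\Big)^2\leq\frac14 .
\]
The constant $1/4$ cannot be lowered.
\end{Theorem}

\begin{proof}
Let $\mu_j$ be the law of $a_j$. The function $f=\sum_jf_{\mu_j}$ is nonincreasing and takes values in $[0,M]$. Let $p_j$ be the length of the interval $\{t:f(t)\geq j-\frac12\}$, and let $e_j$ have law $b_{p_j}$. Then $\tilde f=\sum_j1_{[0,p_j)}$ is almost everywhere a nearest integer to $f$. By additivity of free cumulants, \eqref{Leg} and Parseval's identity, the sum in question equals $\int_0^1(f-\tilde f)^2\leq1/4$. If $a_1=1/2$ and the other $a_j$ vanish, every choice of projections gives at least $1/4$.
\end{proof}

\begin{Corollary}
For a real sequence $(s_n)_{n\geq1}$, the following are equivalent.
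\begin{enumerate}
\item
It is a termwise limit of sequences $\big(\frac1Mr_n(a_1+\cdots+a_M)\big)_{n\geq1}$, where $M$ is arbitrary and the $a_j$ are free with $0\leq a_j\leq1$.
\item
The same holds with free projections.
\item
There is a nonincreasing function $f:[0,1]\to[0,1]$ such that $s_n=\int_0^1P_{n-1}(1-2t)f(t)\,dt$ for all $n$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Theorem \ref{bounded} and Helly's selection theorem show that (1) implies (3). To deduce (2) from (3), round $Mf$ to integers as above, divide by $M$, and let $M\to\infty$. Finally, (2) is a special case of (1).
\end{proof}

The same method applies to free multiplicative convolution. For a law $\mu$ with compact support in $(0,\infty)$, put
\[
M_\mu(z)=\int\frac{x}{z-x}\,d\mu(x),\qquad
S_\mu(w)=\frac{1+w}{w\,M_\mu^{-1}(w)},
\]
where the inverse is taken near $z=\infty$. Then $S_\mu(0)=1/r_1(\mu)>0$, and $\log S_\mu$ is additive under free multiplicative convolution \cite{V2}.

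\begin{Theorem}\label{mult}
Let $0<\alpha<\beta<\infty$ and $d_p=(1-p)\delta_\alpha+p\delta_\beta$. For every probability measure $\mu$ on $[\alpha,\beta]$ there is a probability measure $\nu$ on $[0,1]$ such that
\[
\log S_\mu(w)=\int_0^1\log S_{d_p}(w)\,d\nu(p)
\]
in a neighborhood of $w=0$.
\end{Theorem}

\begin{proof}
We follow the proof of Theorem \ref{bounded}, taking for $c_1,c_2,\ldots$ the Taylor coefficients of $\log S_\mu$, so that $c_1=-\log r_1(\mu)$. Let $\mu=\sum_im_i\delta_{x_i}$ have an atom $x_k\in(\alpha,\beta)$. Along the $k$th curve, move $x_k$ to $x_k\exp(\eps/\sqrt{m_k})$. For $i\neq k$, use
\[
\mu+\eps\,\frac{\sqrt{m_ix_ix_k}}{x_i-x_k}\,(\delta_{x_i}-\delta_{x_k}).
\]
Regard $M_\mu$ as a function of $u=\log z$, and put $Y_i=zx_i/(z-x_i)^2$. Then $\partial_uM_\mu=-\sum_im_iY_i$. The first and second variations of $M_\mu$ satisfy
\[
h_i^2=m_iY_iY_k\ \text{ for all }i,\qquad
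g_k=-\partial_uY_k,\qquad g_i=0\ \text{ for }i\neq k .
\]
Hence $\partial_u\big(\sum_ih_i^2/\partial_uM_\mu\big)=\sum_ig_i$. By Lemma \ref{inverse}, the second variations of $\log M_\mu^{-1}(w)$ add up to zero, and so do those of $\log S_\mu(w)$. The mean has nonzero derivative along the $k$th curve. Proposition \ref{maxp} now gives the identity for all Taylor coefficients. By compactness, the functions $\log S_{d_p}$ are holomorphic and uniformly bounded on a common disc around $0$, so the series can be summed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} S.~T. Belinschi, A. Nica, $\eta$-series and a Boolean Bercovici--Pata bijection for bounded $k$-tuples, \emph{Adv. Math.} 217 (2008), 1--41.

\bibitem{BG} F. Benaych-Georges, Taylor expansions of R-transforms, application to supports and moments, \emph{Indiana Univ. Math. J.} 55 (2006), 465--481.

\bibitem{BV} H. Bercovici, D. Voiculescu, Free convolution of measures with unbounded support, \emph{Indiana Univ. Math. J.} 42 (1993), 733--773.

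\bibitem{Bi} Ph. Biane, Representations of symmetric groups and free probability, \emph{Adv. Math.} 138 (1998), 126--181.

\bibitem{HMSU} I. Hotta, W. M\l otkowski, N. Sakuma, Y. Ueda, On freely quasi-infinitely divisible distributions, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 20 (2023), 941--971.

\bibitem{Ka} V. Kargin, On superconvergence of sums of free random variables, \emph{Ann. Probab.} 35 (2007), 1931--1949.

\bibitem{KS} T. Kemp, R. Speicher, Strong Haagerup inequalities for free R-diagonal elements, \emph{J. Funct. Anal.} 251 (2007), 141--173.

\bibitem{Leh} F. Lehner, Free cumulants and enumeration of connected partitions, \emph{European J. Combin.} 23 (2002), 1025--1031.

\bibitem{L1} R. Lenczewski, Motzkin path decompositions of functionals in noncommutative probability, arXiv:2004.00898.

\bibitem{L2} R. Lenczewski, Decomposition of free cumulants, arXiv preprint, July 2023.

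\bibitem{Ma} H. Maassen, Addition of freely independent random variables, \emph{J. Funct. Anal.} 106 (1992), 409--438.

\bibitem{NS} A. Nica, R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{SW} R. Speicher, R. Woroudi, Boolean convolution, in: \emph{Free Probability Theory}, Fields Inst. Commun. 12, Amer. Math. Soc., 1997, 267--279.

\bibitem{Spr} G. Springer, The coefficient problem for schlicht mappings of the exterior of the unit circle, \emph{Trans. Amer. Math. Soc.} 70 (1951), 421--450.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{V1} D. Voiculescu, Addition of certain non-commuting random variables, \emph{J. Funct. Anal.} 66 (1986), 323--346.

\bibitem{V2} D. Voiculescu, Multiplication of certain non-commuting random variables, \emph{J. Operator Theory} 18 (1987), 223--235.

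\end{thebibliography}

\end{document}
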